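# A Direct Proof of the Pruning Bound and Regularity for Quotient Scores in Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the search for optimal parent sets in Bayesian network structure learning (BNSL) under the quotient score based on Jeffreys' prior. Suzuki and Kawahara proved that this score is regular, and deduced from regularity a pruning bound for branch and bound. In this paper, we prove the bound directly, by comparing two products factor by factor, and obtain regularity as its case of equality. The proof takes a few lines and uses only arithmetic of fractions. It holds for every positive constant Dirichlet weight and identifies all the cases of equality. Finally, we show by examples that two related statements fail: the claimed comparison with an earlier bound, and regularity defined through conditional entropy.

## 1 INTRODUCTION

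We consider choosing the parents of a variable $X$ in a Bayesian network from $n$ examples. Each candidate set $S$ receives a score $Q^n(X|S)$, and the number of candidates is exponential in the number of variables. An exact search therefore benefits from a quantity that bounds the scores of all the supersets of $S$ at once.

Such bounds are known for several criteria. (Suzuki, 1996) gave one for the minimum description length (MDL); (Campos and Ji, 2011) gave one for the Bayesian Dirichlet equivalent uniform (BDeu) score; and (Correia et al., 2020) tightened the latter. The BDeu, however, may add parents even after the current ones determine $X$ in the data (Suzuki, 2017). A score that never rewards such an addition is said to be regular.

Our starting point is (Suzuki and Kawahara, 2017), which we refer to as SK. Its main result is a pruning bound for the quotient score based on Jeffreys' prior (Theorem 2 of SK). The bound is derived there from the regularity of the score (Theorem 1 of SK), whose proof is deferred to a supplementary appendix.

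In this paper, we prove both results by a single comparison (Theorem 1). Each example contributes two fractions to the score. One is at most one, and the other cannot grow when parents are added. This gives the bound for arbitrary data, and regularity follows because the bound is attained when the parents determine $X$.

The statements and the product form of the score are due to SK. The idea of discarding the fit and keeping a monotone penalty is that of the MDL pruning rule (Suzuki, 1996). (Silander et al., 2018) likewise analyze a penalty term to prove regularity of the quotient normalized maximum likelihood, and remark that the Dirichlet quotient score with a general weight is regular. Our contribution is the direct proof, together with two examples that mark the limits of the result.

The rest of the paper runs as follows: Section 2 defines the score and regularity; Section 3 gives the proof and compares it with the existing one; Section 4 presents the two examples; and Section 5 summarizes the results and poses a question.

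## 2 BACKGROUND

In this section, we fix the notation, which follows SK.

### 2.1 QUOTIENT SCORES

Let $V$ be a finite set of variables, each with a finite nonempty range, and suppose that we have $n\ge1$ complete examples. For $U\subseteq V$, let $\sigma(U)$ be the product of the range sizes of the variables in $U$, with $\sigma(\{\})=1$. We write $u_i$ for the value of $U$ in the $i$-th example, and $c_{i-1}(u)$ for the number of $j<i$ with $u_j=u$.

For a constant $a>0$, we define

$$Q^n(U):=\prod_{i=1}^n\frac{c_{i-1}(u_i)+a}{i-1+a\sigma(U)}\ ,\qquad Q^n(X|U):=\frac{Q^n(\{X\}\cup U)}{Q^n(U)}\ , \tag{1}$$

where $X\in V\backslash U$. The latter is the *quotient score*, and Jeffreys' prior is the case $a=0.5$ (Krichevsky and Trofimov, 1981; Suzuki, 2017). Hereafter, we fix $X\in V$ and write $\alpha:=\sigma(\{X\})$.

### 2.2 BRANCH AND BOUND, AND REGULARITY

A *pruning bound* for $S\subseteq V\backslash\{X\}$ is a number that is at least $Q^n(X|T)$ for all $T$ with $S\subseteq T\subseteq V\backslash\{X\}$. If the score of a proper subset of $S$ already reaches this number, then no such $T$ improves on that subset, and the search may skip all of them.

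We say that $S$ *determines* $X$ if $s_i=s_j$ implies $x_i=x_j$ for all $1\le i,j\le n$.

**Definition 1** (SK) A score is *regular* if, for all data and all $S\subseteq T\subseteq V\backslash\{X\}$ such that $S$ determines $X$, we have $Q^n(X|S)\ge Q^n(X|T)$.

## 3 THE PRUNING BOUND AND REGULARITY

In this section, we prove the result and then discuss the proof.

### 3.1 A DIRECT PROOF

For $a=0.5$, inequality (2) below is Theorem 2 of SK, and the last assertion is Theorem 1 of SK.

**Theorem 1** For any $a>0$, any data, and any $S\subseteq T\subseteq V\backslash\{X\}$,

$$Q^n(X|T)\le R^n_*(S):=\prod_{i=1}^n\frac{i-1+a\sigma(S)}{i-1+a\alpha\sigma(S)}\ . \tag{2}$$

If $S$ determines $X$, then $Q^n(X|S)=R^n_*(S)$. In particular, the quotient score is regular.

Proof: From (1) and $\sigma(\{X\}\cup T)=\alpha\sigma(T)$, we have

$$Q^n(X|T)=\prod_{i=1}^n\frac{c_{i-1}(x_i,t_i)+a}{c_{i-1}(t_i)+a}\cdot\frac{i-1+a\sigma(T)}{i-1+a\alpha\sigma(T)}\ . \tag{3}$$

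The first fraction is at most one, because every occurrence of $(x_i,t_i)$ is an occurrence of $t_i$. The second equals

$$\frac1\alpha\left\{1+\frac{(\alpha-1)(i-1)}{i-1+a\alpha\sigma(T)}\right\}, \tag{4}$$

so it does not decrease when we replace $\sigma(T)$ by $\sigma(S)\le\sigma(T)$. Since all the fractions are positive, (2) follows. If $S$ determines $X$, then $c_{i-1}(x_i,s_i)=c_{i-1}(s_i)$ for every $i$, and (3) with $T=S$ reads $Q^n(X|S)=R^n_*(S)$. ∎

### 3.2 THE CASES OF EQUALITY

Unless $n=1$ or $\alpha=1$, where all the scores equal $1/\alpha$, the same comparison shows that superfluous parents strictly lower the score.

**Corollary 1** Let $n\ge2$ and $\alpha\ge2$. Equality holds in (2) if and only if $T$ determines $X$ and $\sigma(T)=\sigma(S)$. In particular, if $S$ determines $X$ and $\sigma(T)>\sigma(S)$, then $Q^n(X|S)>Q^n(X|T)$.

Proof: Equality holds in (2) exactly when it holds in each comparison of fractions. The first fractions in (3) all equal one exactly when $j<i$ and $t_j=t_i$ imply $x_j=x_i$, that is, when $T$ determines $X$. The second fractions are all unchanged exactly when $\sigma(T)=\sigma(S)$, because (4) is strictly decreasing in $\sigma(T)$ for $i=2$. ∎

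Note also that every $S$ determines $X$ when $x_1=\cdots=x_n$. Hence, no pruning bound computed without reading the values of $X$ can be smaller than $R^n_*(S)$.

### 3.3 COMPARISON WITH THE EXISTING PROOF

The argument of SK has three parts. Regularity is established separately. The case $T=S$ of (2) is read off from (3), which is their equation (12). Supersets are then handled by supposing that $S$ determines $X$ and invoking regularity (cited at that point as Proposition 1). The last part needs a further step that is left implicit: the data at hand need not satisfy the supposition, so they have to be compared with other data that do.

The proof in Section 3.1 has no separate regularity argument and no change of data. It also needs no induction, differentiation, or property of the Gamma function. It rests on two inequalities, $Q^n(X|T)\le R^n_*(T)$ and $R^n_*(T)\le R^n_*(S)$, and spends one sentence on each. Both are special cases of the bound itself: take $S=T$ for the first, and a constant $X$ for the second.

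This comparison refers to the main text of SK. We have not had access to its supplementary appendix or to the proofs in (Suzuki, 2017). As we recall them, the latter compare ratios of Gamma functions by induction on $n$. The induction step of such an argument amounts to the monotonicity displayed in (4), so we claim no priority for that elementary fact.

## 4 EXAMPLES

In this section, we examine two stronger statements that appear alongside Theorem 1 in the literature, and find that neither holds. We set $a=0.5$ throughout.

### 4.1 THE BOUND FOR THE CONDITIONAL SCORE

Theorem 3 of SK asserts that $R^n_*(S)$ never exceeds

$$B^n(S):=\prod_{i=1}^n\frac{c_{i-1}(x_i,s_i)+0.5}{c_{i-1}(x_i,s_i)+0.5\alpha}\ ,$$

the bound of (Suzuki, 2016) for the conditional score based on Jeffreys' prior. Let $X$ and $Y$ be binary, let $S=\{Y\}$, and take the two examples $(X,Y)=(0,0),(1,1)$. Then $S$ determines $X$, and

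$$Q^2(X|S)=R^2_*(S)=\frac12\cdot\frac23=\frac13>\frac14=B^2(S)\ .$$

The data in Table 2 of SK give another counterexample, with $R^8_*(\{Y\})=3/55$ and $B^8(\{Y\})=(3/8)^4$.

Thus, the assertion is false as stated, and $B^n(S)$ is not in general a pruning bound for the quotient score. The validity of $R^n_*(S)$ is not affected.

### 4.2 REGULARITY DEFINED BY CONDITIONAL ENTROPY

(Suzuki, 2017) and (Silander et al., 2018) use a more demanding notion of regularity. For $S\subseteq T$, they require $Q^n(X|S)\ge Q^n(X|T)$ whenever the empirical conditional entropies satisfy $H(X|S)\le H(X|T)$. Definition 1 is the case $H(X|S)=0$.

Let $S$ consist of three binary variables that are zero in all of $n=4$ examples. Let $X$ and $Z$ be binary with $(X,Z)=(0,0),(1,0),(0,1),(1,1)$, and let $T=S\cup\{Z\}$. Then $H(X|S)=H(X|T)=\log2$, whereas (3) gives

$$Q^4(X|S)=\frac3{35}\cdot\frac{4\cdot5\cdot6\cdot7}{8\cdot9\cdot10\cdot11}=\frac1{110}\ ,$$

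$$Q^4(X|T)=\frac19\cdot\frac{8\cdot9\cdot10\cdot11}{16\cdot17\cdot18\cdot19}=\frac{55}{5814}>\frac1{110}\ .$$

Hence, the regularity of this score holds in the sense of Definition 1 but not in the entropy sense.

## 5 CONCLUDING REMARKS

We obtained the pruning bound of SK and the regularity of the quotient score from one factorwise comparison, valid for all data and all constant weights $a>0$. The comparison also gives the cases of equality. The examples show that the bound need not be below the one for the conditional score, and that regularity does not extend to positive conditional entropy.

The proof replaces every count fraction in (3) by one, and by Section 3.2 any better bound has to use the values of $X$. It remains to be seen how much of those fractions can be retained at a cost low enough to speed up the search.

## References

C. P. de Campos and Q. Ji. Efficient structure learning of Bayesian networks using constraints. *Journal of Machine Learning Research*, 12:663–689, 2011.

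A. H. C. Correia, J. Cussens, and C. de Campos. On pruning for score-based Bayesian network structure learning. In *Artificial Intelligence and Statistics*, PMLR 108, pages 2709–2718, 2020.

R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27(2):199–207, 1981.

T. Silander, J. Leppä-aho, E. Jääsaari, and T. Roos. Quotient normalized maximum likelihood criterion for learning Bayesian network structures. In *Artificial Intelligence and Statistics*, 2018. arXiv:2408.14935.

J. Suzuki. Learning Bayesian belief networks based on the minimum description length principle: An efficient algorithm using the B & B technique. In *International Conference on Machine Learning*, pages 462–470, 1996.

J. Suzuki. An efficient Bayesian network structure learning strategy. *New Generation Computing*, 2016.

J. Suzuki. A theoretical analysis of the BDeu scores in Bayesian network structure learning. *Behaviormetrika*, 2017. arXiv:1607.04427.

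J. Suzuki and J. Kawahara. Branch and bound for regular Bayesian network structure learning. In *Uncertainty in Artificial Intelligence*, 2017.
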